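# Sharp Error Bounds for the Sliced Wasserstein Barycenter

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how far the sliced Wasserstein barycenter can be from the Wasserstein barycenter that it is meant to approximate. We consider measures in the unit ball of $\mathbb R^d$, $d\geqslant2$, with Wasserstein variance at most $\varepsilon^2$. The largest distance between the two barycenters, over all such inputs and all weights, is of order $\varepsilon^{2/(d+2)}$. This holds for $W_1$ and for $W_2$, up to a logarithmic factor for $W_2$ in the plane. The lower bound is reached by two inputs with fixed, sufficiently unequal weights, and it persists for smooth densities and for point clouds. In particular, the sliced barycenter has no bounded approximation ratio in any dimension $d\geqslant2$. We also show that a low-pass filtered Radon barycenter has the smaller error $O(\varepsilon^{4/(d+4)})$, measured in a local dual Lipschitz norm.

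**Keywords** Optimal transport · Sliced Wasserstein distance · Radon transform · Barycenter of measures · Approximation error

## 1 Introduction

The Wasserstein barycenter [1] averages probability measures by displacing their mass. It is expensive to compute, except on the real line, where it amounts to averaging quantile functions. Bonneel, Rabin, Peyré and Pfister [5] use this fact to build two approximations from the 1-D projections, or slices, of the inputs. The *Radon barycenter* averages each slice and inverts the Radon transform. The *sliced barycenter*, which originates in [13], is the probability measure whose slices best fit these averages.

Both approximations are exact when the inputs are translated and dilated copies of one measure [5]. For other inputs, their quality is assessed in [5] on examples. In this paper, we ask how large the error can be.

There is a natural benchmark. If the inputs lie at a root mean square distance $\varepsilon$ from their Wasserstein barycenter, then their plain mixture is already within $\varepsilon$ of it. One could hope that the sliced barycenter does as well, up to a constant. We show that its worst-case error is instead of order $\varepsilon^{2/(d+2)}$, which is $\sqrt\varepsilon$ in the plane.

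### 1.1 Previous work

*Wasserstein barycenters.* Existence and the multi-marginal description of barycenters are due to Agueh and Carlier [1]. Computing them is NP-hard when the dimension is part of the input [2].

*Sliced and Radon barycenters.* The two constructions solve the same variational problem, with and without the constraint that the slices come from a measure [5, Proposition 10]. The constraint is active in general, since the sliced Wasserstein space is not geodesic [9, 12]. Sliced barycenters exist [9], and those of Gaussian inputs are Gaussian [8]. We know of no earlier result giving the order of their error.

*Comparison of distances.* Bonnotte [6] proved that the Wasserstein and sliced distances are Hölder equivalent on a ball. For $W_1$, Bobkov and Götze [3] obtained the exponent $2/(d+2)$ with the max-sliced distance, and our upper bound follows their Fourier argument. The sharpness of such inequalities is studied in [7, 10].

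These works exhibit distant measures with close slices. They do not show that a barycenter is ever driven to such a measure, and a weak distance need not have a poor barycenter. For instance, Park and Slepčev [12] show that the sliced distance is comparable to the $\dot H^{-(d+1)/2}$ norm near regular densities. The barycenter for that norm is the mixture, whose error is at most $\varepsilon$.

*Artifacts in tomography.* Applying a nonlinear function to a Radon transform creates streaks far from the objects that cause them [11]. Our example is of the same family, with an artifact that spreads over an open set.

### 1.2 Contributions

Our main result, Theorem 1, identifies $2/(d+2)$ as the optimal exponent for the worst-case error of the sliced barycenter. Its substance is the lower bound, Theorem 2. The inputs consist of a diffuse part and of $2d$ regularly spaced rows of Dirac masses, and they differ by a small translation of the diffuse part. The projections of the rows form a moiré pattern, and we prove that every sliced barycenter reacts to it.

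We deduce that the approximation ratio is unbounded, including for global minimizers of the Lagrangian scheme of [5]. We also show that the filtered Radon barycenter has a strictly better exponent. The two barycenters can thus differ by far more than the inputs do.

The lower bound requires one weight to be below a threshold depending on $d$. This covers equal weights on sufficiently many inputs, but not two inputs of equal weight.

### 1.3 Notations

We write $B_r$ for the closed ball of radius $r$ centered at $0$, and $\mathscr P_2$ for the probability measures on $\mathbb R^d$ with a finite second moment. The $p$-Wasserstein distance is $W_p$, and $\mathrm d\theta$ is the uniform probability on $\mathbb S^{d-1}$. The letters $c,C$ denote positive constants that depend only on $d$.

The slices of a measure $\mu$ are described by
$$F_\mu(\theta,s)=\mu\{x\;;\;x\cdot\theta\leqslant s\},\qquad Q_\mu(\theta,u)=\inf\{s\;;\;F_\mu(\theta,s)\geqslant u\}.$$
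We use $F_\mu$ for signed measures as well. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L^2(\mathbb S^{d-1}\times(0,1))$. The sliced Wasserstein distance is
$$\mathrm{SW}(\mu,\nu)=\|Q_\mu-Q_\nu\|\leqslant W_2(\mu,\nu).$$

For a function $\psi(\theta,s)$, a prime denotes the derivative in the second variable, and $\psi(Q)$ stands for $\psi(\theta,Q(\theta,u))$. The back-projection of $\psi$ is
$$R^*\psi(x)=\int\psi(\theta,x\cdot\theta)\,\mathrm d\theta,\qquad\text{so that}\qquad\int R^*\psi\,\mathrm d\mu=\iint\psi(Q_\mu)\,\mathrm du\,\mathrm d\theta.\tag{1}$$
The Fourier transform is $\hat\mu(\xi)=\int e^{-\mathrm ix\cdot\xi}\mathrm d\mu(x)$.

## 2 Barycenters and Approximation Error

### 2.1 Three Barycenters

Let $(\mu_i)_{i\in I}$ be a finite family in $\mathscr P_2$, with weights $\lambda_i\geqslant0$ of sum $1$. We set $\bar Q=\sum_i\lambda_iQ_{\mu_i}$.

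**Definition 1** (Barycenters). *A Wasserstein barycenter $\mu^W$ and a sliced barycenter $\mu^S$ are minimizers over $\mu\in\mathscr P_2$ of, respectively,*
$$\sum_i\lambda_iW_2(\mu_i,\mu)^2\qquad\text{and}\qquad\sum_i\lambda_i\mathrm{SW}(\mu_i,\mu)^2.$$
*The first minimum is the variance $\mathrm{Var}$ of the family. The Radon barycenter is the tempered distribution $\mu^R$ such that*
$$\hat\mu^R(\rho\theta)=\int_0^1e^{-\mathrm i\rho\bar Q(\theta,u)}\,\mathrm du.$$

By the Fourier slice theorem, $\mu^R$ is the inverse Radon transform of the 1-D barycenters, as in [5]. Expanding the squares shows that $\mu^S$ minimizes
$$\mathscr E(\mu)=\tfrac12\|Q_\mu-\bar Q\|^2.\tag{2}$$
The minimizers $\mu^W$ and $\mu^S$ need not be unique. Our estimates hold for all of them.

### 2.2 Worst-Case Error

**Definition 2** (Approximation error). *$\mathrm{Err}_{d,p}(\varepsilon)$ is the supremum of $W_p(\mu^S,\mu^W)$ over all finite weighted families supported in $B_1\subset\mathbb R^d$ with $\mathrm{Var}\leqslant\varepsilon^2$, and over their barycenters.*

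**Theorem 1.** *Let $d\geqslant2$ and $p\in\{1,2\}$. For all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{\frac2{d+2}}\leqslant\mathrm{Err}_{d,p}(\varepsilon)\leqslant C\,\varepsilon^{\frac2{d+2}},$$
*except that for $d=p=2$ the upper bound is multiplied by $\log^{1/4}(1/\varepsilon)$.*

The upper bound is obtained in Section 3.1, and the lower bound in Section 4.

## 3 Upper Bounds

The proofs of this section are in Appendix A.

### 3.1 Sliced Barycenter

Minkowski's inequality and the minimality of $\mu^S$ give
$$\mathrm{SW}(\mu^S,\mu^W)\leqslant2\Big(\sum_i\lambda_i\mathrm{SW}(\mu_i,\mu^W)^2\Big)^{1/2}\leqslant2\sqrt{\mathrm{Var}}.\tag{3}$$
If the inputs are supported in $B_1$, so is $\mu^W$. The upper bound of Theorem 1 is thus a consequence of the following comparison.

**Proposition 1.** *Let $d\geqslant2$ and $p\in\{1,2\}$. Let $\mu,\nu\in\mathscr P_2$, with $\mu$ supported in $B_1$ and $\mathrm{SW}(\mu,\nu)\leqslant\delta\leqslant1/2$. Then $W_p(\mu,\nu)\leqslant C\delta^{2/(d+2)}$, with an additional factor $\log^{1/4}(1/\delta)$ if $d=p=2$.*

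### 3.2 Radon Barycenter

Since $\mu^R$ is only a distribution, we filter it, as in filtered back-projection. We fix a function $k$ such that $\hat k$ is smooth, real, even, supported in $B_1$ and equal to $1$ near $0$, and we set $k_L(x)=L^dk(Lx)$. Errors are measured by
$$\|\sigma\|_*=\sup\Big\{\int h\,\mathrm d\sigma\;;\;h\text{ is 1-Lipschitz and supported in }B_{4\sqrt d}\Big\}.$$

**Proposition 2.** *If $\mathrm{Var}\leqslant\varepsilon^2\leqslant1$, then $|\hat\mu^R(\xi)-\hat\mu^W(\xi)|\leqslant\varepsilon^2|\xi|^2$ for all $\xi$. For $L=\varepsilon^{-4/(d+4)}$, one has*
$$\|k_L\star\mu^R-\mu^W\|_*\leqslant C\varepsilon^{\frac4{d+4}}.$$

The exponent $4/(d+4)$ exceeds $2/(d+2)$ in every dimension. We do not claim that it is optimal.

## 4 Lower Bound

### 4.1 Statement

**Theorem 2.** *Let $d\geqslant2$. There are $t_0\in(0,1/2]$ and $c>0$, depending only on $d$, with the following property. For every $t\in(0,t_0]$ and every $\varepsilon>0$ small enough in terms of $d$ and $t$, there are probability measures $\mu_0,\mu_1$ on $B_1$ with $W_\infty(\mu_0,\mu_1)\leqslant\varepsilon$ such that, for the weights $(1-t,t)$, all barycenters satisfy*
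$$W_1(\mu^S,\mu^W)\geqslant c\,t\,\varepsilon^{\frac2{d+2}}.$$

The proof is in Appendix B. Such a pair has $\mathrm{Var}\leqslant t\varepsilon^2$, and $W_1\leqslant W_2$. Taking $t=t_0$ therefore gives the lower bound of Theorem 1. By repeating $\mu_0$, the result extends to any weight vector with an entry in $(0,t_0]$.

### 4.2 Construction of the Inputs

Let $N$ be a large real number, and set
$$\varepsilon=N^{-(d+2)/2},\qquad n=\lfloor N^{d/2}\rfloor.$$
The indices of the canonical basis $(e_j)$ are taken modulo $d$.

*Combs.* For each $b=(j,\iota)\in\{1,\dots,d\}\times\{0,1\}$, we define the comb
$$A_b=\{o_b+\ell\varepsilon e_j\;;\;\ell\in\mathbb Z,\ |\ell|\leqslant n\},\qquad o_b=\iota N\varepsilon\,e_{j+1}.$$
There are two parallel combs for each axis. All of them lie in $B_{2/N}$.

*Diffuse part.* Let $\beta$ be the measure with density
$$\eta\Big(1+N^d(1+N^2|x|^2)^{-(d+1)/2}\Big)1_{B_M}(x).$$
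It has a core of radius about $1/N$ on top of a uniform background. The radius $M\geqslant4$ and the small constant $\eta>0$ depend only on $d$ and are fixed in Appendix B. The mass of $\beta$ is at most $1/2$.

*Inputs.* Let $\alpha$ put the same mass $m$ on each of the $2d(2n+1)$ comb points, counted with multiplicity, where $m$ makes $\alpha+\beta$ a probability measure. We set
$$\mu_0=\alpha+\beta,\qquad\mu_1=\alpha+\beta(\,\cdot-\varepsilon e_1).\tag{4}$$
The measures of Theorem 2 are their images by $x\mapsto x/(M+2)$.

*Informal description.* In a slice, the optimal map pushes the diffuse mass forward until it meets a Dirac mass. The average displacement thus depends on how the projected combs interlace. This produces a moiré pattern, which oscillates in $\theta$ at frequency $N$.

In each slice, the pattern is offset by an opposite motion of the Dirac masses. A point of $\mathbb R^d$ cannot follow such a rapidly oscillating motion, but the diffuse part can. It does so through ripples of wavelength $1/N=\varepsilon^{2/(d+2)}$ in the background.

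### 4.3 Consequences

The proofs of this section are in Appendix C. We keep the assumptions of Theorem 2 on $d$, $t$ and $\varepsilon$.

**Corollary 1** (Approximation ratio). *For the inputs of Theorem 2,*
$$\sum_i\lambda_iW_2(\mu_i,\mu^S)^2\geqslant c\,t\,\varepsilon^{-\frac{2d}{d+2}}\,\mathrm{Var}.$$

For comparison, the mixture always achieves at most $4\,\mathrm{Var}$, by the triangle inequality.

The Lagrangian scheme of [5, Section 4.3] minimizes the sliced energy over uniform point clouds having as many points as the inputs. The next result shows that neither this restriction nor smoothness removes the error.

**Corollary 2** (Densities and point clouds). *In Theorem 2, the inputs can be chosen with $C^\infty$ densities. They can also be chosen as uniform clouds with the same, sufficiently large, number of points. The bound then also holds for every global minimizer of the Lagrangian scheme.*

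The smooth densities depend on $\varepsilon$ and are not uniformly bounded.

**Corollary 3** (Radon and sliced barycenters). *For the inputs of Theorem 2 and $L=\varepsilon^{-4/(d+4)}$,*
$$\|k_L\star\mu^R-\mu^S\|_*\geqslant c\,t\,\varepsilon^{\frac2{d+2}}.$$

On these inputs, the leading error is thus not caused by averaging the slices. It is caused by fitting a measure to the averages in the transport metric.

## 5 Conclusion

We determined the optimal exponent for the worst-case error of the sliced Wasserstein barycenter in every dimension $d\geqslant2$. It is the exponent obtained from the comparison of the two distances alone, so that being a barycenter brings no improvement. The filtered Radon barycenter obeys a strictly better bound. Three points remain open: the exponent for two inputs of equal weight, the logarithm for $W_2$ in the plane, and the optimal exponent for the Radon barycenter.

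## A Proofs of Section 3

*Proof of Proposition 1. Reduction to a ball.* The slices of $\mu$ lie in $[-1,1]$, so that
$$\iint(|x\cdot\theta|-1)_+^2\,\mathrm d\theta\,\mathrm d\nu(x)\leqslant\delta^2.$$
For $|x|>2\sqrt d$, the inner integral is at least $(|x|/\sqrt d-1)^2\geqslant|x|^2/(4d)$. Hence
$$\int_{|x|>2\sqrt d}|x|^2\,\mathrm d\nu\leqslant4d\,\delta^2.\tag{5}$$
Sending this mass to $0$ moves $\nu$ by at most $C\delta$ in $W_2$. We may thus assume that $\nu$ is supported in $B_{2\sqrt d}$ and that $\mathrm{SW}(\mu,\nu)\leqslant C\delta$.

*A test function.* We claim that there is $h$, supported in $B_{4\sqrt d}$, such that
$$\|h\|_{W^{p,\infty}}\leqslant C\qquad\text{and}\qquad W_p(\mu,\nu)^p\leqslant2\int h\,\mathrm d(\nu-\mu).$$
For $p=1$, it suffices to cut off a Kantorovich–Rubinstein potential [16].

For $p=2$, this is the comparison of $W_2^2$ with the Zolotarev distance [4, 14], which we recall. There is a convex $\phi$ such that $y\in\partial\phi(x)$ on the support of an optimal plan [16]. Its Moreau envelope $\phi_1$ is convex, has a 1-Lipschitz gradient, and satisfies $\nabla\phi_1(x+y)=y$ there. The function $h(z)=\phi_1(2z)-|z|^2$ thus has a 2-Lipschitz gradient, equal to $y-x$ at $(x+y)/2$. Taylor's formula gives $h(y)-h(x)\geqslant|y-x|^2/2$. We integrate this inequality, subtract $h(0)$, and cut $h$ off outside $B_{2\sqrt d}$.

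*Fourier estimate.* For $L\geqslant1$, one has $\|h-k_L\star h\|_\infty\leqslant CL^{-p}$. Moreover,
$$\int|\hat\mu(\rho\theta)-\hat\nu(\rho\theta)|^2\,\mathrm d\theta\leqslant\rho^2\,\mathrm{SW}(\mu,\nu)^2.$$
Since $h$ is bounded in $H^p$, the Cauchy–Schwarz inequality yields
$$W_p(\mu,\nu)^p\leqslant CL^{-p}+C\delta\Big(\int_0^L\frac{\rho^{d+1}\,\mathrm d\rho}{(1+\rho)^{2p}}\Big)^{1/2}.$$
The integral is at most $CL^{d+2-2p}$, or $\log(1+L)$ if $d=p=2$. We take $L=\delta^{-2/(d+2)}$. □

*Proof of Proposition 2.* By gluing optimal plans, we obtain $Y\sim\mu^W$ and $X_i\sim\mu_i$ with $\sum_i\lambda_i\mathbb E|X_i-Y|^2=\mathrm{Var}$. Minimality forces $Y=\sum_i\lambda_iX_i$ almost surely. A Taylor expansion at $Y$ then gives
$$\Big|\hat\mu^W(\xi)-\sum_i\lambda_i\hat\mu_i(\xi)\Big|\leqslant\tfrac12\varepsilon^2|\xi|^2.$$
For each $\theta$, one has $\sum_i\lambda_i\int_0^1|Q_{\mu_i}-\bar Q|^2\mathrm du\leqslant\varepsilon^2$, as is seen by replacing $\bar Q$ with $Q_{\mu^W}$. Expanding at $\bar Q$ thus gives the same bound for $\hat\mu^R$, which proves the first claim.

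For $h$ as in the definition of $\|\cdot\|_*$, it follows that
$$\Big|\int h\,\mathrm d(k_L\star\mu^R-\mu^W)\Big|\leqslant\|h-k_L\star h\|_\infty+C\varepsilon^2\int_{B_L}|\hat h||\xi|^2\,\mathrm d\xi\leqslant\frac CL+C\varepsilon^2L^{\frac{d+2}2}.$$
Both terms are $O(\varepsilon^{4/(d+4)})$. □

## B Proof of Theorem 2

*Notations.* We work with the measures (4), for large $N$ and $t\leqslant1/2$. Note that $N\varepsilon\to0$ and $N^2\varepsilon\leqslant1$. Constants in $O(\cdot)$ depend only on $d$, and also on $q$ in bounds stated for every power $q$. The symbol $o(\cdot)$ refers to $N\to\infty$ with the other parameters fixed, and it is uniform in the choice of $\mu^S$.

We set
$$Q_i=Q_{\mu_i},\qquad Q^S=Q_{\mu^S},\qquad U=Q_1-Q_0,\qquad D=Q^S-Q_0.$$
Then $\bar Q=Q_0+tU$. Since $W_\infty(\mu_0,\mu_1)\leqslant\varepsilon$ and $\mathscr E(\mu^S)\leqslant\mathscr E(\mu_0)$,
$$|U|\leqslant\varepsilon,\qquad\mathscr E(\mu_0)\leqslant t^2\varepsilon^2,\qquad\|D\|\leqslant2t\varepsilon.\tag{6}$$

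*Preparatory results.* The phase of the moiré pattern is the 0-homogeneous function
$$\Phi(\xi)=2\pi\sum_{j=1}^d\frac{\xi_{j+1}}{\xi_j}.$$

**Lemma 1.** *There are a closed spherical cap $\Theta$, on which $0<\max_j\theta_j<2\min_j\theta_j$, and a radius $M\geqslant4$ with the following property. For any fixed smooth $a$ supported in $\Theta$ and $\kappa\in C_c^\infty(1/2,1)$, the integral*
$$I_N(x)=\iint e^{\mathrm iN(\Phi(\theta)+\rho\,x\cdot\theta)}a(\theta)\kappa(\rho)\,\mathrm d\rho\,\mathrm d\theta$$
*is $O(N^{-d/2})$ uniformly in $x$, and is $O((N|x|)^{-q})$ for $|x|\geqslant M$ and every $q$. The constants also depend on $a$ and $\kappa$.*

*Proof.* Let $\xi$ have positive entries, and set $r_j=\xi_{j+1}/\xi_j$. The second derivative of $\Phi$ in the direction $(\xi_jv_j)_j$ is
$$4\pi\sum_jr_jv_j(v_j-v_{j+1}).$$
The determinant of this quadratic form is a homogeneous polynomial in $r$. For even $d$, it is nonzero at $r=(1,0,\dots,1,0)$. For odd $d$, it is nonzero at $r=(1,1,0,1,0,\dots,1,0)$. Indeed, the form then splits into nondegenerate blocks of the types $v_1(v_1-v_2)$ and $v_1(v_1-v_2)+v_2(v_2-v_3)$.

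By homogeneity, the determinant does not vanish identically on $\{r>0\;;\;\prod_jr_j=1\}$, which is the range of $\xi\mapsto r$. By analyticity, $\nabla^2\Phi$ is invertible on a dense open cone of the positive orthant. We choose $\Theta$ in this cone, close to the diagonal.

In the variable $\xi=\rho\theta$, the integral $I_N(x)$ has the phase $\Phi(\xi)+x\cdot\xi$ and a fixed amplitude in $C_c^\infty(\mathbb R^d)$. The Hessian of the phase is invertible and independent of $x$, so the stationary phase estimate [15, Chapter VIII] gives the uniform bound. We take $M\geqslant2|\nabla\Phi(\rho\theta)|$ for all $\rho\in[1/2,1]$ and $\theta\in\Theta$. For $|x|\geqslant M$, the gradient of the phase has norm at least $|x|/2$, and repeated integration by parts gives the second bound. □

All slices of $\beta$ have the same density $f$, which is positive on $(-M,M)$. The untruncated function $N^d(1+N^2|x|^2)^{-(d+1)/2}$ has slices proportional to $N/(1+N^2s^2)$. For $|s|\leqslant3$, truncation to $B_M$ keeps a fixed fraction of this value. With $f_N(z)=f(z/N)/N$, we obtain
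$$f\leqslant C\eta N,\qquad f(s)\geqslant c+\frac{cN}{1+N^2s^2}\ \text{ for }|s|\leqslant3,\qquad f_N(z)\to\frac{c_*}{1+z^2},\tag{7}$$
where $c_*>0$ and the first constant is independent of $\eta$.

We fix $\eta$ so that $\beta(\mathbb R^d)\leqslant1/2$ and $f\leqslant N/(12d)$. Since $n\leqslant1/(N\varepsilon)$,
$$m\geqslant\frac1{12dn}\geqslant\varepsilon\sup f.\tag{8}$$

Let $\chi(\theta,u)$ be $0$ if $Q_0(\theta,u)$ is the projection of a comb point, and $1$ otherwise. The image of $\chi\,\mathrm du$ by $Q_0$ is $f\,\mathrm ds$. The functions $Q_i(\theta,\cdot)$ are absolutely continuous on $[0,1]$, with
$$Q_0'=\frac\chi{f(Q_0)},\qquad0\leqslant Q_1'\leqslant\frac1{f(Q_1-\varepsilon\theta_1)}.\tag{9}$$

We now fix nonzero functions $a,\kappa\geqslant0$ as in Lemma 1, and define
$$a_N=a\cos(N\Phi),\qquad K(z)=\int\kappa(\rho)\cos(\rho z)\,\mathrm d\rho,\qquad G(z)=(1+z^2)K(z),$$
$$\gamma(\theta,s)=a_N(\theta)G(Ns),\qquad w=\chi\,\gamma(Q_0),\qquad\psi_0(\theta,s)=\int_0^s\gamma(\theta,y)\,\mathrm dy,\qquad g=R^*\psi_0.$$
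The function $K$ is Schwartz, and it is positive on $[-1,1]$. One has $G(z)=\int(\kappa-\kappa'')(\rho)\cos(\rho z)\,\mathrm d\rho$. Lemma 1 thus applies to $\nabla g(x)=\int\theta\,a_N(\theta)G(Nx\cdot\theta)\,\mathrm d\theta$, and gives
$$\|\nabla g\|_\infty\leqslant CN^{-d/2}.\tag{10}$$

*Overview of the proof.* The function $w$ represents the moiré pattern on the diffuse part of the slices. Lemma 2 shows that the input displacement $U$ correlates with $w$. Lemma 3 uses optimality to transfer this correlation to $D$. Lemma 4 shows that the Dirac masses cannot offset it, so that it is detected by the Lipschitz function $g$.

*The moiré pattern.*

**Lemma 2.** *One has $\langle U,w\rangle=S\varepsilon+o(\varepsilon)$, where $S>0$ depends only on $d$.*

*Proof.* Let $\theta\in\Theta$, and let $s\in(-M,M)$ not be an atom of the slice of $\alpha$. Let $s_+$ be the first atom to its right, or $+\infty$ if there is none. We claim that
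$$Q_1(\theta,F_{\mu_0}(\theta,s))=s^\star,\qquad\text{where}\quad s^\star=\min(s+\varepsilon\theta_1,s_+).$$
Omitting $\theta$, one has $F_{\mu_1}(y)=F_\alpha(y)+F_\beta(y-\varepsilon\theta_1)$. This is smaller than $F_{\mu_0}(s)$ for $y<s^\star$. At $y=s^\star$, it is at least $F_{\mu_0}(s)$: this is clear if $s^\star=s+\varepsilon\theta_1$, and it follows from (8) otherwise. The claim is proved.

Let $H_b\in\{0,1\}$ indicate that $(s,s+\varepsilon y]$ misses the projection of $A_b$. With $s=z/N$, we obtain
$$\frac{\langle U,w\rangle}\varepsilon=\int_\Theta\int_{\mathbb R}\int_0^{\theta_1}a_N(\theta)\,G(z)f_N(z)\prod_bH_b\ \mathrm dy\,\mathrm dz\,\mathrm d\theta.\tag{11}$$
By (7), $Gf_N\to c_*K$ in $L^1(\mathbb R)$.

Let $\tau=\lim N^2\varepsilon$, which is $1$ if $d=2$ and $0$ otherwise. In the variable $z$, the extent of the projected comb $b=(j,\iota)$ converges to the interval
$$J_b(\theta)=\iota\tau\theta_{j+1}+[-\theta_j,\theta_j].$$
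If $z\notin J_b$, then $H_b=1$ for large $N$. If $z$ is interior to $J_b$, then for large $N$
$$H_b=h_j(X_j-\iota Y_j),\qquad X_j=\frac z{N\varepsilon\theta_j},\qquad Y_j=\frac{N\theta_{j+1}}{\theta_j}.$$
Here $h_j(x)$ indicates that $(x,x+y/\theta_j]$ contains no integer. It is the indicator of an arc of $\mathbb R/\mathbb Z$ of length $(1-y/\theta_j)_+$.

The vector $(X,Y)$ becomes uniformly distributed modulo $1$, independently of $(z,\theta)$. To check Weyl's criterion, we integrate $e^{2\pi\mathrm i(l\cdot X+l'\cdot Y)}$ against an integrable function of $(z,\theta)$, for $(l,l')\in\mathbb Z^{2d}\setminus\{0\}$.

- If $l\neq0$, then $\sum_jl_j/\theta_j\neq0$ for almost every $\theta$. The integral in $z$ tends to $0$ by the Riemann–Lebesgue lemma.
- If $l=0$, then $\sum_jl_j'\theta_{j+1}/\theta_j$ is analytic and nonconstant. It maps $\mathrm d\theta$ to an absolutely continuous measure, and the same lemma applies.

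The discontinuities of the integrand are negligible for the limit distribution. We may therefore average over $(X,Y)$ to find the limit of (11). Since $e^{\mathrm iN\Phi}=\prod_je^{2\pi\mathrm iY_j}$, the average factorizes over $j$. The $j$-th factor vanishes unless $z$ lies in both $J_{(j,0)}$ and $J_{(j,1)}$. In that case it equals
$$\Big|\int_0^1h_j(x)e^{2\pi\mathrm ix}\,\mathrm dx\Big|^2=\pi^{-2}\sin^2\big(\pi\min(1,y/\theta_j)\big).$$
With $J(\theta)=\bigcap_bJ_b(\theta)$, the limit of (11) is thus
$$S=\frac{c_*}{\pi^{2d}}\int_\Theta a(\theta)\Big(\int_{J(\theta)}K\Big)\int_0^{\theta_1}\prod_j\sin^2\big(\pi\min(1,y/\theta_j)\big)\,\mathrm dy\,\mathrm d\theta.$$
The interval $J(\theta)$ lies in $[-1,1]$, where $K>0$. It contains $[\max_j\theta_j-\min_j\theta_j,\ \min_j\theta_j]$, which has positive length. Hence $S>0$. □

*Optimality of the barycenter.*

**Lemma 3.** *One has $\langle D,w\rangle=t\langle U,w\rangle+O(t^2\varepsilon)+o(\varepsilon)$.*

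*Proof. Step 1: first variation.* Let $\bar F(\theta,\cdot)$ be the distribution function with quantile function $\bar Q(\theta,\cdot)$. The identity $\frac12(x-y)^2=\int(y-s)(1_{x\leqslant s}-1_{y\leqslant s})\,\mathrm ds$ gives
$$\mathscr E(\mu)=\iint\Big(\int_{\bar F(\theta,s)}^{F_\mu(\theta,s)}(\bar Q(\theta,u)-s)\,\mathrm du\Big)\mathrm ds\,\mathrm d\theta.$$
The inner integral is a convex $C^1$ function of $F_\mu(\theta,s)$. Its derivative at $\mu^S$ is the residual
$$r(\theta,s)=\bar Q(\theta,F_{\mu^S}(\theta,s))-s,\qquad|r|\leqslant C+|s|.$$
We may differentiate along the segment from $\mu^S$ to any $\mu\in\mathscr P_2$, by dominated convergence. Minimality and convexity give
$$0\leqslant\iint r\,(F_\mu-F_{\mu^S})\,\mathrm ds\,\mathrm d\theta\leqslant\mathscr E(\mu).$$
Let $\sigma_0$ be a signed measure of total mass $0$ with $|\sigma_0|\leqslant\mu_0$. We apply the left inequality to $\mu_0\pm\sigma_0$ and the right one to $\mu_0$. By (6),
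$$\Big|\iint r\,F_{\sigma_0}\,\mathrm ds\,\mathrm d\theta\Big|\leqslant t^2\varepsilon^2.\tag{12}$$

*Step 2: a ripple with prescribed slices.* Let $\Gamma(\theta,s)=Na_N(\theta)K(Ns)$. We define a real Schwartz function $\sigma$ of integral $0$ by
$$\hat\sigma(\rho\theta)=\mathrm i\pi\rho\,a_N(\theta)\,\kappa(|\rho|/N)\qquad(\theta\in\Theta,\ \rho\in\mathbb R),$$
and $\hat\sigma=0$ elsewhere. By the Fourier slice theorem, $F_\sigma=\Gamma$ for $\theta\in\Theta$, and $F_\sigma=0$ outside $\pm\Theta$. Both $r$ and $F_\sigma$ are odd under $(\theta,s)\mapsto(-\theta,-s)$, almost everywhere. Hence $\iint rF_\sigma=2\iint r\Gamma$.

Fourier inversion shows that $\sigma(x)$ is a constant multiple of
$$N^{d+1}\iint a_N(\theta)\,\rho^d\kappa(\rho)\sin(N\rho\,x\cdot\theta)\,\mathrm d\rho\,\mathrm d\theta.$$
By Lemma 1, $|\sigma|\leqslant CN^{(d+2)/2}=C/\varepsilon$, and $\int_{|x|>M}(1+|x|^2)|\sigma|=O(N^{-q})$ for every $q$.

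Let $\sigma_1$ be the restriction of $\sigma$ to $B_M$, with its mean on $B_M$ subtracted. This mean is $O(N^{-q})$. The density of $\beta$ is at least $\eta$ on $B_M$, so (12) applies to $\sigma_0=c\varepsilon\sigma_1$. The remainder $\sigma-\sigma_1$ has total mass $0$, so its contribution is at most $C\int(1+|x|^2)|\sigma-\sigma_1|=O(N^{-q})$.

Let $\tilde\Gamma$ be $\Gamma$ multiplied by a fixed smooth cutoff in $s$, equal to $1$ near $0$ and supported in $[-1,1]$. This changes $\iint r\Gamma$ by $O(N^{-q})$. We conclude that
$$\iint r\,\tilde\Gamma\,\mathrm ds\,\mathrm d\theta=O(t^2\varepsilon)+o(\varepsilon).\tag{13}$$

*Step 3: linearization.* By (6), (7) and (9),
$$\int|\tilde\Gamma|\,\mathrm ds\leqslant C,\qquad|\tilde\Gamma'|\leqslant CN^2,\qquad|\tilde\Gamma(Q_0)|\,Q_i'\leqslant C\quad(i=0,1).\tag{14}$$
Moreover, $\bar Q'\leqslant C$ wherever $|Q_0|\leqslant2$.

Fix $\theta$, and set $E_\theta=\int_0^1D^2\,\mathrm du$. For $|s|\leqslant1$ one has $s=\bar Q(\bar F(s))$, so that $r$ is the integral of $\bar Q'$ from $\bar F(s)$ to $F_{\mu^S}(s)$. Fubini's theorem gives
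$$\int r\tilde\Gamma\,\mathrm ds=\int_0^1\bar Q'(u)\int_{Q^S(u)}^{\bar Q(u)}\tilde\Gamma\,\mathrm ds\,\mathrm du.$$
We claim that
$$\Big|\int r\tilde\Gamma\,\mathrm ds-\int_0^1(tU-D)\,\tilde\Gamma(Q_0)\,\bar Q'\,\mathrm du\Big|\leqslant CN^2(E_\theta+t^2\varepsilon^2).\tag{15}$$

Let $c_0$ be a small constant, and suppose first that $E_\theta\leqslant c_0$. Then $Q_0(u)>2$ implies $Q^S(u)>1$. Otherwise, by monotonicity, $|D|\geqslant1/2$ on the set $\{3/2\leqslant Q_0\leqslant2\}$, whose measure is at least $c$ by (7). The same holds on the negative side. The levels with $|Q_0|>2$ thus contribute to neither term of (15). On the other levels, $\bar Q'\leqslant C$ and
$$\int_{Q^S}^{\bar Q}\tilde\Gamma\,\mathrm ds=(tU-D)\tilde\Gamma(Q_0)+O\big(N^2(D^2+t^2U^2)\big),$$
which gives (15). If instead $E_\theta>c_0$, then (14) bounds both terms by $C(1+\sqrt{E_\theta})\leqslant CE_\theta$. The claim is proved.

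We integrate (15) in $\theta$. The error is $O(N^2t^2\varepsilon^2)=O(t^2\varepsilon)$. Since $\bar Q'-Q_0'=t(Q_1'-Q_0')$, replacing $\bar Q'$ with $Q_0'$ also costs $O(t^2\varepsilon)$, by (6) and (14). Hence (13) becomes
$$\langle tU-D,\ \tilde\Gamma(Q_0)Q_0'\rangle=O(t^2\varepsilon)+o(\varepsilon).$$
Finally, (7), (9) and dominated convergence in $z=Ns$ give
$$\|c_*\tilde\Gamma(Q_0)Q_0'-w\|^2=\iint\big|c_*\tilde\Gamma/f-\gamma\big|^2f\,\mathrm ds\,\mathrm d\theta\longrightarrow0,$$
the integrand in $z$ being at most $CG(z)^2$. Since $\|tU-D\|\leqslant3t\varepsilon$, the lemma follows. □

*Rigidity of the Dirac masses.*

**Lemma 4.** *For every fixed integer $P\geqslant1$,*
$$\int g\,\mathrm d(\mu^S-\mu_0)=\langle D,w\rangle+O\big(P^{-1/2}t\varepsilon+Pt^2\varepsilon\big)+o(\varepsilon).$$

*Proof.* We flatten $\psi_0$ at the projected comb points, using a correction whose back-projection is negligible. Let
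$$Z(x)=\frac1P\sum_{l=1}^P\frac{\sin(2\pi lx)}{2\pi l}.$$
Then $|Z|,|Z'|\leqslant1$ and $|Z''|\leqslant2\pi P$. Moreover, $Z'=1$ on $\mathbb Z$ and $\int_0^1Z'^2=1/(2P)$. For $b=(j,\iota)$, we set
$$\varphi_b(\theta,s)=\frac{s-o_b\cdot\theta}{\varepsilon\theta_j},\qquad\psi_1=\varepsilon\gamma\sum_b\theta_jZ(\varphi_b),\qquad\psi=\psi_0-\psi_1.$$
One has
$$\psi'=\gamma\Big(1-\sum_bZ'(\varphi_b)\Big)+O(N\varepsilon),\qquad|\psi''|\leqslant CP/\varepsilon.\tag{16}$$

*Step 1: $\|R^*\psi_1\|_\infty=o(\varepsilon)$.* For the term of index $b=(j,\iota)$, we use the chart $y=\theta/\theta_j$, in which $\Theta$ is convex. The function
$$\varphi_b(\theta,x\cdot\theta)=(x-o_b)\cdot y/\varepsilon\tag{17}$$
is affine in $y$. After expanding $\cos(N\Phi)$ and $Z$, every phase is thus the sum of $\pm N\Phi(y)$ and an affine function. Its second derivative in $y_{j+1}$ has modulus $4\pi Ny_{j+2}/y_{j+1}^3\geqslant cN$.

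The amplitude is a fixed smooth function times $G(Nx\cdot\theta)$. When only $y_{j+1}$ varies, $\theta$ covers less than half of a great circle, so $x\cdot\theta$ has at most two intervals of monotonicity. The supremum and the total variation of the amplitude are therefore bounded independently of $x$ and $N$. Van der Corput's lemma [15, Chapter VIII] bounds the integral in $y_{j+1}$ by $CN^{-1/2}$ times the sum of these two quantities. Hence $\|R^*\psi_1\|_\infty\leqslant C\varepsilon N^{-1/2}$.

*Step 2: $\|\psi'(Q_0)-w\|^2\leqslant C/P+o(1)$.* By (7) and (16), the set $\{\chi=1\}$ contributes at most
$$C\sum_b\int_\Theta\int G(z)^2\,Z'\big(\varphi_b(\theta,z/N)\big)^2\,\mathrm dz\,\mathrm d\theta+o(1).$$
The argument of $Z'$ is affine in $z$, with a slope tending to infinity. The limit is thus $O(1/P)$.

For $x\in A_b$, the number $\varphi_b(\theta,x\cdot\theta)$ is an integer, so the term of index $b$ cancels the $1$ in (16). The set $\{\chi=0\}$ therefore contributes at most
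$$\frac Cn\sum_{b\neq b'}\sum_{x\in A_b}\int_\Theta Z'\big(\varphi_{b'}(\theta,x\cdot\theta)\big)^2\,\mathrm d\theta+o(1).$$
By (17), the argument of $Z'$ is affine in the chart of $b'$. The norm of its gradient is $\Delta/\varepsilon$, where $\Delta$ is the distance from $x$ to the line carrying $A_{b'}$. If the two combs are parallel, then $\Delta/\varepsilon=N$. If they are orthogonal, then $\Delta/\varepsilon\geqslant\sqrt n$ except for $O(\sqrt n)$ points $x$. By the Riemann–Lebesgue lemma, the limit is again $O(1/P)$.

*Step 3.* By (1), (6), (16) and Taylor's formula,
$$\int R^*\psi\,\mathrm d(\mu^S-\mu_0)=\langle D,\psi'(Q_0)\rangle+O(Pt^2\varepsilon).$$
Step 1 replaces $R^*\psi$ with $g$. Step 2 and (6) replace $\psi'(Q_0)$ with $w$. The resulting errors are those in the statement. □

*End of the proof.* Lemmas 2, 3 and 4 give
$$\int g\,\mathrm d(\mu^S-\mu_0)\geqslant t\varepsilon\big(S-CP^{-1/2}-CPt\big)-o(\varepsilon).$$
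We fix $P$ so that $CP^{-1/2}\leqslant S/4$, and then $t_0\leqslant1/2$ so that $CPt_0\leqslant S/4$. For $t\in(0,t_0]$ and large $N$, the right-hand side is at least $St\varepsilon/4$. By (10),
$$W_1(\mu^S,\mu_0)\geqslant c\,t\,\varepsilon N^{d/2}=c\,t\,\varepsilon^{\frac2{d+2}}.\tag{18}$$
On the other hand, $(1-t)W_2(\mu^W,\mu_0)^2\leqslant\mathrm{Var}\leqslant t\varepsilon^2$. Hence $W_1(\mu^W,\mu_0)\leqslant\varepsilon$, which is negligible compared with (18).

Both barycenters commute with dilations, so rescaling by $1/(M+2)$ only changes $c$. Since $N$ is an arbitrary large real number, every small $\varepsilon$ is covered. □

## C Proofs of Section 4.3

*Proof of Corollary 1.* By (18), the left-hand side is at least $\frac12W_1(\mu_0,\mu^S)^2\geqslant ct^2\varepsilon^{4/(d+2)}$, whereas $\mathrm{Var}\leqslant t\varepsilon^2$. □

*Proof of Corollary 2.* Fix $t$, $\varepsilon$ and the rescaled inputs, whose supports lie in the interior of $B_1$. We approximate them in $W_2$ by pairs $(\mu_0^\ell,\mu_1^\ell)$ on $B_1$ with $W_\infty(\mu_0^\ell,\mu_1^\ell)\leqslant\varepsilon$. For densities, we convolve both inputs with the same mollifier. For clouds, we take the marginals of $\ell$-point empirical approximations of the coupling that translates $\beta$.

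Let $\nu_\ell$ be a sliced barycenter of this pair or, for clouds, a global minimizer among uniform $\ell$-point clouds. The second moments $d\,\mathrm{SW}(\nu_\ell,\delta_0)^2$ are bounded, so $(\nu_\ell)$ is relatively compact for $W_1$. The sliced distance is lower semicontinuous, and every measure of $\mathscr P_2$ is a $W_2$-limit of uniform $\ell$-point clouds. Every limit point of $(\nu_\ell)$ is therefore a sliced barycenter of $(\mu_0,\mu_1)$.

For large $\ell$, (18) thus holds for $\nu_\ell$ and $\mu_0^\ell$, with $c/2$ in place of $c$. The Wasserstein barycenters of the new pair are still within $\varepsilon$ of $\mu_0^\ell$. □

*Proof of Corollary 3.* Take a Kantorovich–Rubinstein potential for $(\mu^S,\mu^W)$ that vanishes at $0$, and cut it off between the radii $2\sqrt d$ and $4\sqrt d$. By (3) and (5),
$$W_1(\mu^S,\mu^W)\leqslant C\|\mu^S-\mu^W\|_*+C\varepsilon^2.$$
The result follows from Theorem 2 and Proposition 2, since $\varepsilon^{4/(d+4)}=o(\varepsilon^{2/(d+2)})$. □
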